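# Distributional Bellman Contraction on Bounded Returns via Spectral Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which kernels make the distributional Bellman operator a contraction in maximum mean discrepancy (MMD) when returns lie in a bounded interval. Nguyen, Gupta and Venkatesh (2021) gave a sufficient condition. Debes and Tuytelaars (2026b) reduced the question to a definiteness test, found numerically that wide Gaussian kernels pass it, and asked for a bandwidth condition that guarantees contraction. We describe all continuous shift-invariant kernels that contract on an interval: they are the restrictions of kernels that contract on the whole line with the same factor, and they have an explicit spectral form. For Gaussian kernels and their finite mixtures no bandwidth suffices. On every interval and in every Markov decision process, $n$ Bellman updates have Lipschitz constant exactly $\gamma^{-n/2}$. For Matérn kernels of half-integer smoothness $\nu$ we find the sharp contraction exponent and bandwidth threshold in closed form. Some bandwidth works for all discount factors if and only if $\nu\le 33/2$. The Laplace kernel of bandwidth $\ell$ contracts on an interval of length $L$ if and only if $L/\ell<\pi/\sqrt\gamma$.

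## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the discounted return. Its basic guarantee is that the distributional Bellman operator contracts a suitable distance between laws (Bellemare, Dabney and Munos 2017; Rowland et al. 2018). Nguyen, Gupta and Venkatesh (2021) proposed MMD as this distance. Their Theorem 2 gives contraction for sums of shift-invariant, scale-sensitive kernels, and states that it fails for Gaussian and exp-prod kernels. They asked which conditions are necessary.

Their best empirical results nevertheless came from a mixture of Gaussian kernels. A natural explanation is that returns are bounded, so the kernel only has to behave well on a bounded set. Debes and Tuytelaars (2026b) support this explanation numerically, and leave open the problem of finding a condition on the ratio of return range to bandwidth that guarantees contraction.

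We determine what boundedness of the returns provides. The main observation is that a kernel on an interval can have many extensions to the line, and that its contraction factor equals that of its best extension. Our contributions are the following.

1. We give an explicit necessary and sufficient form for continuous shift-invariant kernels that contract on an interval with a prescribed factor (Theorem 1).
2. We prove that a logarithmic integral of the spectral density decides whether the Lipschitz constants of the Bellman iterates grow or decay exponentially (Theorem 2). For Gaussian kernels they grow, which answers the open problem in the negative.
3. We solve the same problem with sharp constants for Laplace and half-integer Matérn kernels (Theorem 3).

**Outline.** Section 2 reviews earlier work. Section 3 states the results, Section 4 applies them to common kernels, and Section 5 discusses their scope. Appendix A contains the proofs.

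## 2 Background and Related Works

### 2.1 Distributional RL

Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, real rewards and discount factor $\gamma\in(0,1)$, together with a policy $\pi$. A return function $\mu$ assigns, measurably, a law $\mu(s,a)$ to each state-action pair. The distributional Bellman operator is
$$
(\mathcal T^\pi\mu)(s,a)=\operatorname{law}(r+\gamma Z),
$$
where $(r,s',a')$ is one random step from $(s,a)$ and, given that step, $Z\sim\mu(s',a')$. Terminal states are treated as ordinary absorbing states.

### 2.2 Additional Notations

Let $\mathcal M_L$ be the space of finite real signed measures of total mass zero on $[-L/2,L/2]$. For a measure $\sigma$, let $D_t\sigma$ be its image under $x\mapsto tx$. For finite $\sigma$, put $\hat\sigma(\omega)=\int e^{i\omega x}\sigma(dx)$.

Let $\mathcal N_L$ be the cone of continuous even functions $\psi:[-L,L]\to\mathbb R$ such that $\psi(0)=0$ and
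$$
-\iint\psi(x-y)\,\sigma(dx)\,\sigma(dy)\ge0\qquad\text{for all }\sigma\in\mathcal M_L .
$$
Let $\mathcal N_\infty$ consist of the functions on $\mathbb R$ whose restrictions belong to every $\mathcal N_L$.

### 2.3 Contraction in MMD

**Sufficient conditions.** Nguyen et al. (2021) obtain the factor $\gamma^{\alpha/2}$ for nonnegative combinations of shift-invariant kernels that are homogeneous of order at least $\alpha$. Wiltzer et al. (2024) treat vector rewards. The multiquadric kernel contracts without being homogeneous (Killingberg and Langseth 2023; Debes and Tuytelaars 2026a). Mohammadi, Zheng and Zhu (2026) use Matérn kernels, and justify them by comparison with the Wasserstein distance on a class of regular laws.

**The closest work.** Debes and Tuytelaars (2026b) show that contraction is equivalent to conditional positive definiteness of a "Bellman difference kernel". For radial kernels on the whole space, in all dimensions simultaneously, they turn this into an inequality for the Lévy measure of a Bernstein function. This rules out bounded kernels in that setting. On bounded sets they test the difference kernel numerically at finitely many points. Wide Gaussian and logarithmic kernels pass these tests, which the authors present as evidence and not as proof. We start from their reduction and solve the resulting problem on intervals.

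### 2.4 Related ideas in harmonic analysis

The extension of positive definite functions from an interval is due to Krein (1940). On the whole line, the monotonicity condition in Theorem 1.2 is familiar from $\alpha$-selfdecomposable laws (see Maejima and Ueda 2010). Logarithmic integrals classically govern the density of exponentials in weighted spaces (Levinson 1940; Levinson and McKean 1964). Lemma 4 uses a case of the quadrature formula of de Branges (1968), following its use in extremal problems by Carneiro, Chirre and Milinovich (2022).

## 3 Bellman Contraction via Spectral Extension

### 3.1 Maximum mean discrepancy

For a continuous, conditionally positive definite kernel $k$ and a zero-mass measure $\sigma$, put $\|\sigma\|^2=\iint k\,d\sigma\,d\sigma$. Then $\mathrm{MMD}(p,q)=\|p-q\|$ and
$$
\mathrm{MMD}_\infty(\mu,\mu')=\sup_{s,a}\|\mu(s,a)-\mu'(s,a)\| .
$$
Except in Proposition 2, the kernel is shift invariant. On an interval of length $L$ it then has the form $k(x,y)=\text{const}-\psi(x-y)$ with $\psi\in\mathcal N_L$.

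A *spectral pair* for $\psi$ on $[-L,L]$ consists of a number $b\ge0$ and a positive measure $\Lambda$ on $(0,\infty)$, with $\int\min(1,\omega^2)\,d\Lambda<\infty$, such that
$$
\psi(x)=bx^2+\int_0^\infty(1-\cos\omega x)\,\Lambda(d\omega),\qquad |x|\le L. \tag{1}
$$
By the Lévy–Khintchine theorem, $\mathcal N_\infty$ consists exactly of the functions of this form on $\mathbb R$, and each has a unique pair (Sato 1999). On a bounded interval there may be many pairs.

### 3.2 Problem setting

Let $\mathcal X$ be a compact interval of length $L>0$. An MDP is *admissible* if its rewards lie in $(1-\gamma)\mathcal X$. Then $\mathcal T^\pi$ preserves return functions supported in $\mathcal X$. We write $\mathrm{Lip}$ for the least Lipschitz constant of an operator on these return functions, measured in $\mathrm{MMD}_\infty$.

**Definition 1.** For $t\in(0,1)$, the *modulus* $\tau(t,L)$ is the least $c\ge0$ such that
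$$
\|D_t\sigma\|^2\le c\|\sigma\|^2\qquad\text{for all }\sigma\in\mathcal M_L,
$$
or equivalently $c\psi-\psi(t\,\cdot)\in\mathcal N_L$. It is infinite if there is no such $c$. For $\psi\in\mathcal N_\infty$, put $\tau(t,\infty)=\sup_L\tau(t,L)$.

The following is the $n$-step form of the reduction of Debes and Tuytelaars (2026b).

**Proposition 1.** *For every admissible MDP, every policy and every $n\ge1$,*
$$
\mathrm{Lip}\big((\mathcal T^\pi)^n\big)^2\le\tau(\gamma^n,L).
$$
*Equality holds for an MDP with one state, one action and a constant reward.*

*Proof.* See Appendix A.1.

Accordingly, we say that $k$ *contracts at $\gamma$* if $\tau(\gamma,L)<1$.

### 3.3 Theoretical Analysis

We address three questions.

1. **Characterization.** Which kernels contract on an interval, and with what factor?
2. **Effect of bounded returns.** When does boundedness restore contraction of some iterate?
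3. **Bandwidth threshold.** How wide must the kernel be for a single update to contract?

#### Characterization

**Theorem 1.** *Let $0<L\le\infty$ and $\psi\in\mathcal N_L$.*

1. *Fix $\gamma\in(0,1)$ and $c>0$. Then $\tau(\gamma,L)\le c$ if and only if $\psi$ has a spectral pair on $[-L,L]$ satisfying*
$$
\gamma^2b\le cb,\qquad D_\gamma\Lambda\le c\Lambda . \tag{2}
$$
*Equivalently, $\psi$ has an extension in $\mathcal N_\infty$ whose modulus on the whole line is at most $c$.*

2. *Fix $\alpha\in[0,2]$. Then $\tau(\gamma,L)\le\gamma^\alpha$ for all $\gamma\in(0,1)$ if and only if*
$$
\psi(x)=bx^2+\int_0^\infty(1-\cos\omega x)\,\frac{g(\omega)}{\omega^{1+\alpha}}\,d\omega,\qquad|x|\le L, \tag{3}
$$
*for some $b\ge0$ and some nonincreasing $g:(0,\infty)\to[0,\infty)$.*

3. *If $\psi\in\mathcal N_\infty$ is real analytic near $0$, then $\tau(\gamma,L)=\tau(\gamma,\infty)$ for every $L>0$. If $\psi$ is also bounded and nonzero, the kernel contracts on no interval.*

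*Proof.* See Appendix A.2.

**Remark.** Part 2 identifies all continuous shift-invariant kernels for which the conclusion of Theorem 2.1 of Nguyen et al. (2021) holds. Their kernels correspond to $g(\omega)=\sum_i c_i\omega^{\alpha-\alpha_i}$ with $\alpha\le\alpha_i<2$, plus the quadratic term. The pair in (2) or (3) need not be the usual spectrum of the kernel. The usual spectrum of the Laplace kernel violates (2) for every $c<1$, yet that kernel contracts on short intervals by Theorem 3.

#### Effect of bounded returns

Call a kernel *regular* if $k(x,y)=\int_{\mathbb R}e^{i\omega(x-y)}\lambda(\omega)\,d\omega$, where

- $\lambda$ is even, continuous, strictly positive, and nonincreasing on $[0,\infty)$;
- $\omega^{1+\eta}\lambda(\omega)$ is nonincreasing on $[\omega_0,\infty)$ for some $\omega_0>0$ and $\eta\in(0,2)$.

Gaussian kernels, Matérn kernels and their finite positive mixtures are regular. Define
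$$
J(\lambda)=\int_0^\infty\frac{\log(1/\lambda(\omega))}{1+\omega^2}\,d\omega\in(-\infty,\infty].
$$

**Theorem 2.** *Let $k$ be regular and $0<L<\infty$.*

1. *If $J(\lambda)=\infty$, then for every admissible MDP, every policy and every $n\ge1$,*
$$
\mathrm{Lip}\big((\mathcal T^\pi)^n\big)=\gamma^{-n/2}.
$$
2. *If $J(\lambda)<\infty$, there is a constant $C=C(k,L,\eta)$ such that, for every admissible MDP, every policy and every $n\ge1$,*
$$
\mathrm{Lip}\big((\mathcal T^\pi)^n\big)\le C\gamma^{n\eta/2}.
$$

*Proof.* See Appendix A.3.

Every finite Gaussian mixture has $J(\lambda)=\infty$. Thus no choice of bandwidths, return interval, rewards or transitions makes any iterate a contraction. This strengthens the Gaussian part of Theorem 2.2 of Nguyen et al. (2021) from one counterexample to all MDPs, with the exact constant.

It also shows that the bandwidth condition sought by Debes and Tuytelaars (2026b) does not exist. This negative answer holds on balls in every dimension, since laws carried by a diameter, with reward zero, reproduce the scalar problem.

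**Remark (an explicit violation).** Take $\lambda(\omega)=e^{-\omega^2/2}$. The probabilists' Hermite polynomial $\mathrm{He}_{11}$ is odd, with $\mathrm{He}_{11}'(0)=-10395$ and $\mathrm{He}_{11}(1)=936$. It therefore has a root $\zeta\in(0,1)$. The odd polynomial $W=\mathrm{He}_{11}/(\omega^2-\zeta^2)$ has degree $9$, so orthogonality gives $\int(\omega^2-\zeta^2)W^2\lambda=0$. Hence
$$
\frac{d}{dt}\Big|_{t=0}\int W(e^{-t}\omega)^2\lambda(\omega)\,d\omega=\int(1-\omega^2)W^2\lambda=(1-\zeta^2)\int W^2\lambda>0 .
$$
Write $iW$ as a real polynomial in $i\omega$, and replace $i\omega$ by $(e^{i\varepsilon\omega}-1)/\varepsilon$. The result is the transform of a zero-mass measure on $\{0,\varepsilon,\dots,9\varepsilon\}$. By dominated convergence, this measure violates contraction when $\gamma$ is close to $1$ and $\varepsilon$ is small. The corresponding pair of probability laws has squared MMD of order $\varepsilon^{18}$, so such violations are easy to miss in floating-point tests.

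#### Bandwidth threshold

The Matérn kernel of smoothness $\nu$ and bandwidth $\ell$ has $\lambda(\omega)\propto(2\nu/\ell^2+\omega^2)^{-\nu-1/2}$. For $\nu=1/2$ it is the Laplace kernel $e^{-|x-y|/\ell}$.

**Theorem 3.** *Let $k$ be a Matérn kernel with $\nu\in\{\frac12,\frac32,\frac52,\dots\}$, and let $0<L<\infty$.*

1. *Let $\theta\in(0,\pi/2)$ be the unique solution of*
$$
\frac{\sqrt{2\nu}\,L}{2\ell}\tan\theta+\Big(\nu+\frac32\Big)\theta=\pi ,
$$
*and put $\alpha_*=(2\nu+1)\sin^2\theta-1$. Then $\tau(\gamma,L)<\gamma^{\alpha_*}$ for all $\gamma\in(0,1)$. The exponent is sharp:*
$$
\lim_{\gamma\uparrow1}\frac{\log\tau(\gamma,L)}{\log\gamma}=\alpha_* .
$$

2. *The kernel contracts at every $\gamma\in(0,1)$ if and only if*
$$
\frac L\ell\le2\pi-(2\nu+3)\arctan\frac1{\sqrt{2\nu}} . \tag{4}
$$
*The right side is positive exactly when $\nu\le33/2$.*

3. *For the Laplace kernel and every $\gamma\in(0,1)$,*
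$$
\tau(\gamma,L)=\gamma\,\frac{1+\xi^2}{\gamma^2+\xi^2},
$$
*where $\xi>0$ solves $\frac{L}{2\ell}\xi+\arctan\xi+\arctan(\xi/\gamma)=\pi$. In particular, it contracts at $\gamma$ if and only if $L/\ell<\pi/\sqrt\gamma$.*

*Proof.* See Appendix A.4.

**Practical consideration.** If rewards lie in an interval of length $\Delta$, one may take $L=\Delta/(1-\gamma)$. For $\nu=3/2$, any bandwidth $\ell\ge L/\pi$ then gives a contraction. Any $\ell\ge2\sqrt3L/\pi$ gives $\theta\ge\pi/4$, and hence the factor $\sqrt\gamma$ of the Cramér distance.

The other kernel in Theorem 2.2 of Nguyen et al. (2021) behaves differently from the Gaussian. It is analytic but not shift invariant, and a large bandwidth does make it contract.

**Proposition 2.** *Let $k(x,y)=\exp(xy/\ell^2)$ and $\mathcal X=[-M,M]$. For every admissible MDP and every policy,*
$$
\mathrm{Lip}(\mathcal T^\pi)^2\le\gamma\exp\big((1-\gamma)M^2/\ell^2\big).
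$$
*This is less than $1$ whenever $\ell\ge M$.*

*Proof.* See Appendix A.5.

## 4 Results for Common Kernels

The table summarizes the consequences for a return interval of length $L$.

| Kernel | Contraction | Source |
|---|---|---|
| Gaussian, finite Gaussian mixtures | Never; $\tau=1/\gamma$ | Theorem 2.1 |
| $-\log(1+(x-y)^2/\ell^2)$ | Never; $\tau=1$ | Theorem 1 |
| Laplace | At $\gamma$ iff $L/\ell<\pi/\sqrt\gamma$ | Theorem 3.3 |
| Matérn $3/2$ | At all $\gamma$ iff $L/\ell\le\pi$ | Theorem 3.2 |
| Matérn $5/2$ | At all $\gamma$ iff $L/\ell\le2.918\ldots$ | Theorem 3.2 |
| Matérn $33/2$ | At all $\gamma$ iff $L/\ell\le0.078\ldots$ | Theorem 3.2 |
| Matérn $35/2,\,37/2,\dots$ | Fails for $\gamma$ near $1$; some iterate contracts | Theorems 3 and 2.2 |
| Exp-prod on $[-M,M]$ | At all $\gamma$ if $\ell\ge M$ | Proposition 2 |

For the logarithmic kernel, $b=0$ and $\Lambda(d\omega)=2e^{-\ell\omega}\omega^{-1}d\omega$. The density of $D_\gamma\Lambda$ with respect to $\Lambda$ is $e^{-\ell\omega(1/\gamma-1)}$, whose essential supremum is $1$. Parts 1 and 3 of Theorem 1 give $\tau(\gamma,L)=1$ for every $L$. So this second numerical candidate of Debes and Tuytelaars (2026b) also contracts on no interval.

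## 5 Conclusion and Discussion

A shift-invariant kernel contracts on a bounded return interval exactly when one of its extensions contracts on the line. An analytic kernel has only one extension and gains nothing from boundedness. Matérn kernels of low smoothness become contractions beyond an explicit bandwidth.

**Contraction and convergence.** Theorem 2.1 concerns Lipschitz constants. Exact Bellman iterates still converge in Wasserstein distance, and hence in Gaussian MMD. The theorem excludes contraction on all laws in a bounded interval as the reason for the empirical success of Gaussian kernels.

**Scope.** The results concern exact policy evaluation with scalar returns. They do not cover particle projections or neural training, and we have not tested the wide Matérn kernels in learning. Closed-form thresholds for general real $\nu$, and for a fixed $\gamma$ when $\nu>1/2$, are not obtained here.

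## Appendix A. Proofs

Besides the Lévy–Khintchine, Bochner and Paley–Wiener theorems, we use four classical results.

- **(S)** Schoenberg; see Berg, Christensen and Ressel (1984, Chapter 3). If $\psi\in\mathcal N_L$, then on an interval of length $L$ the kernel $e^{-t\psi(x-y)}$ is positive definite for every $t>0$, and $\sqrt{\psi(x-y)}$ is a pseudometric.
- **(K)** Krein (1940). If $f$ is continuous on $[-L,L]$ and $f(x-y)$ is a positive definite kernel on $[0,L]$, then $f$ extends to a continuous positive definite function on $\mathbb R$.
- **(A)** See Lukacs (1970, Chapter 7). Two characteristic functions that agree near $0$ and are real analytic there agree everywhere.
- **(L)** Levinson (1940); see Poltoratski (2013, Theorem 7 of the arXiv version). Let $m$ be a finite complex measure whose Fourier transform vanishes on an interval. If $\int_0^\infty(1+t^2)^{-1}\log|m|((t,\infty))\,dt=-\infty$, then $m=0$.

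### A.1. Proof of Proposition 1

Condition on the first $n$ steps from $(s,a)$. This writes $(\mathcal T^\pi)^n\mu(s,a)-(\mathcal T^\pi)^n\mu'(s,a)$ as an average of translates of the measures
$$
D_{\gamma^n}\big(\mu(s_n,a_n)-\mu'(s_n,a_n)\big).
$$
Each has seminorm at most $\tau(\gamma^n,L)^{1/2}\,\mathrm{MMD}_\infty(\mu,\mu')$. The seminorm is the Hilbert norm of a mean embedding, so Minkowski's inequality gives the same bound for the average.

With one state, one action and a constant reward, $(\mathcal T^\pi)^np-(\mathcal T^\pi)^nq$ is a translate of $D_{\gamma^n}(p-q)$. By the Jordan decomposition, every element of $\mathcal M_L$ is a multiple of a translate of some $p-q$. This gives equality. ∎

### A.2. Proof of Theorem 1

We begin with two lemmas. The second is a known variant of (K), which we derive for completeness.

**Lemma 1.** *Let $\phi\in\mathcal N_L$. Suppose $\phi_j\in\mathcal N_\infty$ and $\phi_j\le\phi$ on $[-L,L]$ for all $j$. Then a subsequence of $(\phi_j)$ converges locally uniformly to an element of $\mathcal N_\infty$.*

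*Proof.* By (S), for $|x-y|\le L$,
$$
\Big|\sqrt{\phi_j(x)}-\sqrt{\phi_j(y)}\Big|\le\sqrt{\phi_j(x-y)}\le\sqrt{\phi(x-y)} .
$$
The functions $\sqrt{\phi_j}$ are therefore uniformly equicontinuous and vanish at $0$, so the Arzelà–Ascoli theorem applies. The inequalities defining $\mathcal N_\infty$ pass to the limit. ∎

**Lemma 2.** *Every $\phi\in\mathcal N_L$ has an extension in $\mathcal N_\infty$.*

*Proof.* By (S) and (K), $e^{-\phi/j}$ has a continuous positive definite extension $f_j$. Taking its real part, we may assume that $f_j$ is real and even. Then $\phi_j=j(1-f_j)\in\mathcal N_\infty$. On $[-L,L]$ we have $\phi_j\le\phi$ and $\phi_j\to\phi$. Apply Lemma 1. ∎

**Proof of Theorem 1.1.** If $(b,\Lambda)$ represents $\psi$, then $(\gamma^2b,D_\gamma\Lambda)$ represents $\psi(\gamma\,\cdot)$. Under (2), the function $c\psi-\psi(\gamma\,\cdot)$ has the spectral pair $(cb-\gamma^2b,\ c\Lambda-D_\gamma\Lambda)$. Thus the extension of $\psi$ given by (1) has modulus at most $c$ on the line, and in particular $\tau(\gamma,L)\le c$.

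Conversely, suppose $\phi=c\psi-\psi(\gamma\,\cdot)\in\mathcal N_L$. Assume first that $L<\infty$, and let $\tilde\phi\in\mathcal N_\infty$ extend $\phi$. Put $\tilde\psi=\psi$ on $[-L,L]$. Define $\tilde\psi$ successively on the sets $\gamma^{1-n}L<|x|\le\gamma^{-n}L$, for $n=1,2,\dots$, by
$$
c\,\tilde\psi(x)=\tilde\phi(x)+\tilde\psi(\gamma x). \tag{5}
$$
By the definition of $\phi$, (5) also holds for $|x|\le L$. So it holds on all of $\mathbb R$.

If $\tilde\psi$ restricts to an element of $\mathcal N_{L'}$, then $\tilde\psi(\gamma\,\cdot)$ restricts to an element of $\mathcal N_{L'/\gamma}$. By (5), so does $\tilde\psi$; this includes its continuity. Induction from $L'=L$ gives $\tilde\psi\in\mathcal N_\infty$. If $L=\infty$, take $\tilde\psi=\psi$ and $\tilde\phi=\phi$.

In either case, (5) says that $\tilde\psi$ has modulus at most $c$ on the line. Let $(b,\Lambda)$ and $(b',\Lambda')$ be the pairs of $\tilde\psi$ and $\tilde\phi$. Uniqueness of the pair on $\mathbb R$, applied to (5), gives
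$$
cb=b'+\gamma^2b,\qquad c\Lambda=\Lambda'+D_\gamma\Lambda .
$$
This proves (2). ∎

**Proof of Theorem 1.2.** Under (3), the measure $D_\gamma\Lambda$ has density
$$
\gamma^\alpha g(\omega/\gamma)\,\omega^{-1-\alpha}\le\gamma^\alpha g(\omega)\,\omega^{-1-\alpha}.
$$
Also $\gamma^2\le\gamma^\alpha$, so part 1 applies with $c=\gamma^\alpha$.

For the converse we need a single extension that works for all $\gamma$. Part 1, applied at $\gamma_j=e^{-1/j}$, gives extensions $\psi_j\in\mathcal N_\infty$ of $\psi$ with modulus at most $\gamma_j^\alpha$. Iterating the inequality in Definition 1 gives
$$
\gamma_j^{n\alpha}\psi_j-\psi_j(\gamma_j^n\,\cdot)\in\mathcal N_\infty\qquad(n\ge1).
$$
By Lemma 1, a subsequence of $(\psi_j)$ converges locally uniformly to an extension $\tilde\psi\in\mathcal N_\infty$. Given $\gamma$, choose $n_j$ with $\gamma_j^{n_j}\to\gamma$. In the limit, $\gamma^\alpha\tilde\psi-\tilde\psi(\gamma\,\cdot)\in\mathcal N_\infty$. By uniqueness of pairs, the pair $(b,\Lambda)$ of $\tilde\psi$ satisfies $D_\gamma\Lambda\le\gamma^\alpha\Lambda$ for all $\gamma\in(0,1)$.

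Let $m$ be the image of $\omega^\alpha\Lambda(d\omega)$ under the logarithm. It is a locally finite measure on $\mathbb R$. Test the last inequality against $\omega^\alpha u(\log\omega)$, with $0\le u\in C_c^\infty(\mathbb R)$ and $\gamma=e^{-t}$. This gives
$$
\int u(v-t)\,m(dv)\le\int u(v)\,m(dv)\qquad(t>0).
$$
Differentiating at $t=0$ shows that the distributional derivative of $m$ is nonpositive. Hence $m$ has a nonincreasing density, which we write as $g(e^v)$. Then $\Lambda(d\omega)=g(\omega)\omega^{-1-\alpha}d\omega$. ∎

**Proof of Theorem 1.3.** Let $\tilde\psi\in\mathcal N_\infty$ agree with $\psi$ on $[-L,L]$. By (S) and Bochner's theorem, $e^{-\psi}$ and $e^{-\tilde\psi}$ are characteristic functions. By (A), they are equal. So $\psi$ is the only extension of its restriction, and part 1 gives $\tau(\gamma,\infty)\le\tau(\gamma,L)$. The reverse inequality is immediate.

If $\tau(\gamma,\infty)\le c$, testing on $\delta_x-\delta_0$ gives $\psi(\gamma x)\le c\psi(x)$ for all $x$. For bounded nonzero $\psi$, taking suprema gives $c\ge1$. ∎

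### A.3. Proof of Theorem 2

Put $h=L/2$. For a regular kernel, $\sigma\in\mathcal M_L$ and $0<t\le1$,
$$
\|D_t\sigma\|^2=\int|\hat\sigma(u)|^2\,t^{-1}\lambda(u/t)\,du . \tag{6}
$$

**Lemma 3.** *If $J(\lambda)=\infty$, the complex span of $\{\hat\sigma:\sigma\in\mathcal M_L\}$ is dense in $L^2(\lambda)$.*

*Proof.* Let $f\in L^2(\lambda)$ be orthogonal to $e^{i\omega x}-1$ for all $|x|\le h$. The finite measure
$$
m=\bar f\lambda\,d\omega-\Big(\int\bar f\lambda\Big)\delta_0
$$
has $\hat m=0$ on $[-h,h]$. For $t\ge\omega_0$, regularity gives $\int_t^\infty\lambda\le t\lambda(t)/\eta$. By the Cauchy–Schwarz inequality,
$$
|m|((t,\infty))\le\|f\|_{L^2(\lambda)}\big(t\lambda(t)/\eta\big)^{1/2}.
$$
Since $J(\lambda)=\infty$, (L) gives $m=0$. Hence $f=0$. ∎

**Proof of Theorem 2.1.** Put $t=\gamma^n$. Since $\lambda(u/t)\le\lambda(u)$, equation (6) and Proposition 1 give the upper bound $t^{-1/2}$.

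For the lower bound, suppose $\mathrm{Lip}((\mathcal T^\pi)^n)^2\le c$. Fix $(s,a)$, and let $\rho$ be the law of the discounted sum of the first $n$ rewards from $(s,a)$. For constant return functions $\mu\equiv p$ and $\mu'\equiv q$,
$$
(\mathcal T^\pi)^n\mu(s,a)-(\mathcal T^\pi)^n\mu'(s,a)=\rho*D_t(p-q).
$$
Consequently, with $v(u)=t^{-1}|\hat\rho(u/t)|^2\lambda(u/t)$,
$$
\int|F|^2v\le c\int|F|^2\lambda \tag{7}
$$
for every $F=\hat\sigma$ with $\sigma\in\mathcal M_L$.

For $F=\hat\sigma_1+i\hat\sigma_2$, the cross term in $|F|^2$ is odd, while $v$ and $\lambda$ are even. So (7) holds on the complex span. Since $v\le t^{-1}\lambda$, Lemma 3 extends (7) to all of $L^2(\lambda)$. Thus $v\le c\lambda$ almost everywhere, and by continuity everywhere. At $u=0$ we have $\hat\rho(0)=1$, which gives $c\ge t^{-1}$. ∎

**Proof of Theorem 2.2.** Let $F=\hat\sigma$ with $0\ne\sigma\in\mathcal M_L$. The constants $C_j$ below do not depend on $\sigma$ or $t$.

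The function $e^{ihz}F(z)$ is entire and bounded in the upper half-plane. Let $P_z$ be the Poisson kernel at $z=x+iy$ with $y>0$, so that $P_z\le1/(\pi y)$. The Poisson inequality for bounded holomorphic functions, followed by Jensen's inequality, gives
$$
\begin{aligned}
\log|F(z)|^2&\le2hy+\int P_z\log(|F|^2\lambda)+\int P_z\log(1/\lambda)\\
&\le2hy+\log\frac{\|\sigma\|^2}{\pi y}+\int P_z\log(1/\lambda).
\end{aligned}
$$
The last integral is bounded above uniformly for $|z|\le2\omega_0$. Indeed, $\log(1/\lambda)$ is bounded on $[-4\omega_0,4\omega_0]$. Outside that interval, $P_z(u)\le8\omega_0/(\pi u^2)$ and we use $J(\lambda)<\infty$.

The same argument applies in the lower half-plane. Hence
$$
|F(z)|\le C_1\|\sigma\|\,|\operatorname{Im}z|^{-1/2}\qquad(|z|=2\omega_0).
$$
This bound is integrable over the circle. Since $F(0)=0$, Cauchy's formula for $F(z)/z$ gives
$$
|F(u)|\le C_2|u|\,\|\sigma\|\qquad(|u|\le\omega_0).
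$$

Now split (6) at $|u|=\omega_0$. For $|u|\ge\omega_0$, regularity gives $t^{-1}\lambda(u/t)\le t^\eta\lambda(u)$, so that part is at most $t^\eta\|\sigma\|^2$. The other part is at most
$$
C_2^2\|\sigma\|^2\,t^2\int_{|\omega|\le\omega_0/t}\omega^2\lambda(\omega)\,d\omega\le C_3\,t^\eta\|\sigma\|^2,
$$
because $|\omega|^{1+\eta}\lambda(\omega)$ is bounded and $\eta<2$. Thus $\tau(t,L)\le(1+C_3)t^\eta$, and Proposition 1 completes the proof. ∎

### A.4. Proof of Theorem 3

All three parts follow from one extremal problem.

**Lemma 4.** *Let $h>0$, let $N\ge2$ be an integer, and let $\kappa_1,\dots,\kappa_N>0$. Put*
$$
w(\omega)=\prod_{j=1}^N\frac1{\kappa_j^2+\omega^2},\qquad\varphi(\omega)=h\omega+\sum_{j=1}^N\arctan\frac\omega{\kappa_j}.
$$
*Let $\xi>0$ solve $\varphi(\xi)=\pi$. Then*
$$
\inf_{0\ne\sigma\in\mathcal M_{2h}}R(\hat\sigma)=\xi^2,\qquad\text{where}\quad R(F)=\frac{\int\omega^2|F|^2w}{\int|F|^2w}.
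$$

*Proof.* **Quadrature.** Let $E(z)=e^{-ihz}\prod_j(\kappa_j-iz)$ and $E^*(z)=E(-z)$. On the real line, $w=1/(EE^*)$ and $e^{2i\varphi}=E^*/E$. In the closed upper half-plane,
$$
|E^*(z)|\le|E(z)|,\qquad|E(z)|\ge c_0(1+|z|)^Ne^{h\operatorname{Im}z}
$$
for some $c_0>0$.

Let $G$ be entire and real on $\mathbb R$, with
$$
|G(z)|\le C(1+|z|)^{2N-2}e^{2h|\operatorname{Im}z|}. \tag{8}
$$
For each integer $j\ge1$, the function $GE^{-2}(E^*/E)^{j-1}$ is holomorphic and $O((1+|z|)^{-2})$ in the closed upper half-plane. On $\mathbb R$ it equals $Gwe^{2ij\varphi}$. Closing the contour gives
$$
\int Gw\,e^{2ij\varphi}\,d\omega=0 .
$$
By conjugation, the same holds for $j\le-1$.

The map $\varphi$ is an odd increasing diffeomorphism of $\mathbb R$, with $\varphi'\ge h$ and $\varphi(\omega)=h\omega+O(1)$. So $H=(Gw/\varphi')\circ\varphi^{-1}$ is continuous, with $H(v)=O(v^{-2})$ at infinity. The sum $\sum_{n\in\mathbb Z}H(v+n\pi)$ is therefore continuous and $\pi$-periodic. By the preceding identities, its Fourier coefficients of nonzero index vanish. It thus equals the constant $\pi^{-1}\int H$. Evaluating at $v=0$ gives
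$$
\int Gw\,d\omega=\pi\sum_{n\in\mathbb Z}\frac{G(t_n)\,w(t_n)}{\varphi'(t_n)},\qquad t_n=\varphi^{-1}(n\pi). \tag{9}
$$

**Lower bound.** The function $G(z)=(z^2-\xi^2)\hat\sigma(z)\hat\sigma(-z)$ satisfies (8), since $N\ge2$. It vanishes at $t_0=0$ because $\sigma$ has mass zero. At every other node $|t_n|\ge\xi$, so $G(t_n)\ge0$. By (9), $R(\hat\sigma)\ge\xi^2$.

**Sharpness.** Take $0<h'<h$, and form $E$, $\varphi$ and the root $\xi'$ with $h'$ in place of $h$. The odd entire function $B=(E^*-E)/(2i)$ equals $w^{-1/2}\sin\varphi$ on $\mathbb R$, so it vanishes at all the nodes. Hence
$$
F(z)=\frac{B(z)}{z^2-\xi'^2}
$$
is entire, odd and real on $\mathbb R$. The function $G=(z^2-\xi'^2)F^2=BF$ satisfies (8) with $h'$ and vanishes at all the nodes. By (9), $R(F)=\xi'^2$.

For $0<\varepsilon\le(h-h')/N$, put
$$
F_\varepsilon(z)=iF(z)\Big(\frac{\sin\varepsilon z}{\varepsilon z}\Big)^N .
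$$
This function has exponential type at most $h$ and is square integrable on $\mathbb R$. It satisfies $F_\varepsilon(-\omega)=\overline{F_\varepsilon(\omega)}$ and $F_\varepsilon(0)=0$. By the Paley–Wiener theorem, it is the transform of an element of $\mathcal M_{2h}$.

Since $(1+\omega^2)F^2w=O(\omega^{-2})$, dominated convergence gives $R(F_\varepsilon)\to\xi'^2$ as $\varepsilon\to0$. Finally, $\xi'\to\xi$ as $h'\uparrow h$. ∎

Rescale returns by $\sqrt{2\nu}/\ell$ and multiply the kernel by a positive constant. We may then assume that
$$
\lambda(\omega)=(1+\omega^2)^{-\nu-1/2},\qquad\sigma\in\mathcal M_{2h},\qquad h=\frac{\sqrt{2\nu}\,L}{2\ell}.
$$

**Proof of Theorem 3.1.** Take $N=\nu+3/2$ and $\kappa_1=\dots=\kappa_N=1$ in Lemma 4. Then
$$
\lambda=(1+\omega^2)w,\qquad\lambda+\omega\lambda'=(1-2\nu\omega^2)w .
$$
For $\sigma\ne0$, put $Q(t)=\|D_{e^{-t}}\sigma\|^2>0$. We may differentiate (6) under the integral sign, because $\hat\sigma$ is bounded and $|\omega\lambda'|\le(2\nu+1)\lambda$. This gives
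$$
-\frac{Q'(0)}{Q(0)}=\frac{2\nu R(\hat\sigma)-1}{1+R(\hat\sigma)} . \tag{10}
$$
The right side is strictly increasing in $R(\hat\sigma)$. By Lemma 4, its infimum over $\sigma$ is
$$
\beta(h)=\frac{2\nu\xi_h^2-1}{1+\xi_h^2},\qquad\text{where }h\xi_h+N\arctan\xi_h=\pi .
$$
Substituting $\xi_h=\tan\theta$ gives $\beta(h)=\alpha_*$. The function $\beta$ is continuous and strictly decreasing in $h$.

Apply (10) to $D_{e^{-t}}\sigma\in\mathcal M_{2he^{-t}}$. This gives $-Q'(t)/Q(t)\ge\beta(he^{-t})$. Integrating in $t$ and taking the supremum over $\sigma$, we obtain
$$
\tau(\gamma,L)\le\exp\Big(-\int_0^{\log(1/\gamma)}\beta(he^{-t})\,dt\Big)<\gamma^{\alpha_*}.
$$
In particular, $\log\tau(\gamma,L)/\log\gamma>\alpha_*$.

In the other direction, $\tau(e^{-t},L)\ge Q(t)/Q(0)$ for every $\sigma\ne0$. Hence
$$
\limsup_{\gamma\uparrow1}\frac{\log\tau(\gamma,L)}{\log\gamma}\le-\frac{Q'(0)}{Q(0)} .
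$$
Taking the infimum over $\sigma$ proves the limit. ∎

**Proof of Theorem 3.2.** If $\alpha_*\ge0$, part 1 gives $\tau(\gamma,L)<1$ for all $\gamma$. If $\alpha_*<0$, it gives $\tau(\gamma,L)>1$ for $\gamma$ near $1$. The condition $\alpha_*\ge0$ means $\xi_h\ge1/\sqrt{2\nu}$, that is, $\varphi(1/\sqrt{2\nu})\le\pi$. This is (4).

Put $u=2\nu$. The right side of (4) equals $\pi$ at $u=1$ and at $u=3$. Using $\arctan x\ge x/(1+x^2)$ for $x\ge0$, we have
$$
\frac d{du}\Big[(u+3)\arctan u^{-1/2}\Big]=\arctan u^{-1/2}-\frac{u+3}{2\sqrt u\,(u+1)}\ge\frac{u-3}{2\sqrt u\,(u+1)} .
$$
So the right side of (4) is nonincreasing for $u\ge3$. Finally, $x-x^3/3<\arctan x<x$ for $x>0$, which gives
$$
36\arctan\frac1{\sqrt{33}}<6.27<2\pi<6.36<38\arctan\frac1{\sqrt{35}} .
$$
The right side of (4) is therefore positive for half-integers $\nu\le33/2$ and negative for $\nu\ge35/2$. ∎

**Proof of Theorem 3.3.** Here $h=L/(2\ell)$. Apply Lemma 4 with $N=2$, $\kappa_1=1$ and $\kappa_2=\gamma$. Then
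$$
\lambda(\omega)=(\gamma^2+\omega^2)\,w(\omega),\qquad\gamma^{-1}\lambda(\omega/\gamma)=\gamma(1+\omega^2)\,w(\omega).
$$
By (6),
$$
\frac{\|D_\gamma\sigma\|^2}{\|\sigma\|^2}=\gamma\,\frac{1+R(\hat\sigma)}{\gamma^2+R(\hat\sigma)} .
$$
This is decreasing in $R(\hat\sigma)$, so Lemma 4 gives the stated value of $\tau(\gamma,L)$.

That value is less than $1$ exactly when $\xi>\sqrt\gamma$, that is, when $\varphi(\sqrt\gamma)<\pi$. Since $\varphi(\sqrt\gamma)=h\sqrt\gamma+\pi/2$, this is the condition $L/\ell<\pi/\sqrt\gamma$. ∎

### A.5. Proof of Proposition 2

Rescale so that $\ell=1$. Let $\sigma$ be a zero-mass measure on $\mathcal X$ with moments $m_j$. Expanding $e^{xy}$, as in Nguyen et al. (2021), gives $\|\sigma\|^2=\sum_{j\ge1}m_j^2/j!$.

An admissible reward has the form $r=(1-\gamma)z$ with $|z|\le M$. The image $\sigma'$ of $\sigma$ under $x\mapsto r+\gamma x$ has moments
$$
m_n'=\sum_{j=0}^n\binom nj\gamma^j(1-\gamma)^{n-j}z^{n-j}m_j .
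$$
Apply Jensen's inequality with the binomial weights, divide by $n!$, and sum over $n$. Since $m_0=0$,
$$
\|\sigma'\|^2\le\sum_{j\ge1}\frac{\gamma^jm_j^2}{j!}\sum_{i\ge0}\frac{(1-\gamma)^iz^{2i}}{i!}\le\gamma\,e^{(1-\gamma)M^2}\|\sigma\|^2 .
$$
Averaging over one step, as in Appendix A.1, proves the bound. The last assertion follows from $\gamma e^{1-\gamma}<1$. ∎
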